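# Continuous Edge Directions Make Linear Graph Neural Networks Universal Exactly on Graphs with a Path Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

The Continuous Edge Direction (CoED) GNN of Pahng and Hormoz learns one angle per edge of a fixed graph from many realizations of the node features. We ask which maps from inputs to outputs its linear version can represent, and answer this for every connected graph on $n\ge3$ nodes, with or without degree normalization. For almost every choice of angles, both aggregation operators annihilate a subspace whose dimension is a matching deficiency of the graph. On the orthogonal complement, the network represents every linear map. In particular, it is universal if and only if the nodes can be partitioned into paths on two or three nodes. Depth $O(\operatorname{diam}+\log n+\Delta)$ always suffices, where $\Delta$ is the smallest maximum degree of a spanning tree. None of the three terms can be omitted.

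## 1 Introduction

Pahng and Hormoz (2025) let the direction of each edge of a graph vary continuously, and they train these directions together with the weights of a GNN. Their model is intended for graph ensemble data, in which one graph carries many input–target pairs. They analyze its expressivity with a Weisfeiler–Leman test.

An isomorphism test measures the ability to tell graphs apart. In ensemble data there is only one graph, and the object being learned is an operator on its signals, such as the response of a gene network to a perturbation. This suggests another question: *which operators do continuous edge directions make available on a given graph, and at what depth?* We answer it for linear networks. With undirected edges, such a network computes a polynomial in one matrix, so it reaches at most $n$ of the $n^2$ dimensions of the space of operators. Directions add only $n-1$ parameters on a tree, and these are shared by all layers.

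Our starting observation is that a node hears only two linear combinations of its neighbors' features, one incoming and one outgoing. If three leaves hang from the same node, some signal on them can never leave. We prove that this kind of shortage is the only obstruction. Our contributions are as follows:

- We determine all maps represented by a linear CoED GNN with generic directions. The network is universal exactly when the graph has a path factor.
- We prove that all representable maps appear by depth $O(\operatorname{diam}+\log n+\Delta)$.
- We prove lower bounds showing that the optimal depth for universality is $\Theta(\operatorname{diam}+\log n)$ whenever the graph has a path factor and a spanning tree of bounded degree. Without the degree assumption, it can be polynomial in $n$ at diameter four.

## 2 Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n\ge3$ nodes. Let $\Delta$ be the minimum, over its spanning trees, of the maximum degree. For $S\subseteq\mathcal V$, let $\mathcal N(S)$ be the set of nodes with a neighbor in $S$. The *deficiency* of $\mathcal G$ is
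$$\delta=\max_{S\subseteq\mathcal V}\big(|S|-2|\mathcal N(S)|\big)\ge0 .$$
A *path factor* is a spanning subgraph whose components are paths on two or three nodes. Akiyama, Avis and Era (1980) proved that a graph has one if and only if deleting any node set $S$ leaves at most $2|S|$ isolated nodes. This is equivalent to $\delta=0$ (Appendix A.3).

Edge directions $\Theta$ consist of angles $\theta_{uv}=\pi/2-\theta_{vu}\in(0,\pi/2)$ on the edges. The fuzzy Laplacian has entries $e^{\mathrm i\theta_{uv}}$ on edges and zeros elsewhere. It equals $A+\mathrm iA^\top$, where $A_{uv}=\cos\theta_{uv}$. The normalized propagation matrices of CoED are $P$ and $P^\top$, where
$$P=\operatorname{diag}(A\mathbf 1)^{-1/2}\,A\,\operatorname{diag}(A^\top\mathbf 1)^{-1/2}.$$
Throughout, $M$ denotes either $A$ or $P$, and $E_{uv}=e_ue_v^\top$.

## 3 Linear Maps on Graphs with Fuzzy Edges

### 3.1 Linear CoED networks

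A linear CoED GNN of depth $L$ applies the layers
$$F^{(l)}=F^{(l-1)}W^{(l)}_{\rm self}+MF^{(l-1)}W^{(l)}_{\leftarrow}+M^\top F^{(l-1)}W^{(l)}_{\rightarrow}$$
and then a linear readout. Let $\mathcal W_L$ be the span of all words of length at most $L$ in $M$ and $M^\top$, including the identity.

With one input channel, one output channel and unrestricted width, the network represents exactly the maps in $\mathcal W_L$. Indeed, each channel of $F^{(l)}$ is an element of $\mathcal W_l$ applied to the input, and by induction $n^2$ channels can hold a basis of $\mathcal W_l$. With more channels, each input–output pair can be given its own element of $\mathcal W_L$. We call the network *universal* if $\mathcal W_L=\mathbb R^{n\times n}$.

### 3.2 The representable maps

Let $\mathcal K=\ker M\cap\ker M^\top$. Let $\mathcal A$ be the algebra of all matrices that map $\mathcal K^\perp$ into itself and act as a scalar on $\mathcal K$.

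**Theorem 1.** *There is an absolute constant $C$ such that the following hold for both $M=A$ and $M=P$.*

*(a) For every $\Theta$ and $L$, we have $\dim\mathcal K\ge\delta$ and $\mathcal W_L\subseteq\mathcal A$.*

*(b) For almost every $\Theta$, we have $\dim\mathcal K=\delta$, and*
$$\mathcal W_L=\mathcal A\qquad\text{for all }L\ge C(\operatorname{diam}\mathcal G+\log n+\Delta).$$

**Corollary 2.** *If $\mathcal G$ has a path factor, almost every $\Theta$ makes the network universal. If it has none, no $\Theta$ and no depth do.*

We prove Theorem 1 in Appendices A–E. The main task is to find one good choice of angles. A real angle cannot switch an edge off, so we use complex angles, which let selected edges dominate all others. The graph then breaks into weakly coupled short paths of boundedly many types. Polynomials of bounded degree cancel the contributions of these paths and expose the couplings. Finally, we write short addresses into the couplings, so that short words can single out any node.

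### 3.3 Optimality of the depth

**Proposition 3.** *Suppose the network is universal at depth $L$ for some $\Theta$. Then $L\ge\operatorname{diam}\mathcal G$ and $L>2\log_2n-1$. If some node carries $k$ pendant paths of two edges each, then also $L\ge k/2$ for $M=A$, and $L\ge\sqrt{2k}-1$ for $M=P$.*

The proof is in Appendix A.2. Hence the optimal depth is $\Theta(\operatorname{diam}\mathcal G+\log n)$ on every graph with a path factor and bounded $\Delta$.

## 4 Related Work

Separate weights for incoming and outgoing messages, and the normalization used in $P$, come from Rossi et al. (2024). Segarra, Marques and Ribeiro (2017) study which operators are implemented by polynomial and node-variant filters in one shift. Wang and Zhang (2022) give conditions under which a linear spectral GNN can produce any output from one fixed input, whereas we prescribe the outputs for all inputs at once. Filters in noncommuting operators are developed by Parada-Mayorga, Butler and Ribeiro (2023) and Velasco et al. (2024), with an emphasis on stability and transferability. Loukas (2020) proves universality for nonlinear networks with node identifiers and sufficiently powerful layers.

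In algebraic terms, the depth we study is the *length* of a generating set. Vorotnikov et al. (2027) bound the length of every generating set of the $n\times n$ matrices by $3n/\sqrt2-2$. The closest result to ours is that of Klep and Špenko (2016), who show that two generic dense matrices have length at most $2\lceil\log_2n\rceil$. We follow them in deducing a generic statement from a single witness. Their witness uses a diagonal matrix and a sparsity pattern of their choice. Here the pattern is prescribed, the diagonal is zero, and both matrices share one parameter per edge. Neither earlier result decides whether such a pair generates, or gives a sublinear length for it.

The kernel in Theorem 1(a) is a two-operator analogue of the dilations of structural controllability (Lin, 1974). Our proof also uses standard ideas from elsewhere: extensions of simple modules, de Bruijn-type labelings, and codes weighted by subtree size, as in tree routing (Thorup and Zwick, 2001).

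## 5 Examples

**Lattices and tough graphs.** Win (1989) proved that a connected graph has a spanning tree of maximum degree at most $k$ if deleting any set $S$ leaves at most $(k-2)|S|+2$ components. Suppose deleting any nonempty $S$ leaves at most $2|S|$ components. Then $\Delta\le4$ and a path factor exists, so the optimal depth is $\Theta(\operatorname{diam}\mathcal G+\log n)$. This covers every graph with a Hamiltonian path. The depth is $\Theta(\sqrt n)$ on a square patch of the triangular lattice, and $\Theta(\log n)$ on hypercubes and complete graphs.

**Stars.** A star with $k\ge3$ leaves has $\delta=k-2$. For generic angles the representable maps form a space of dimension exactly $10$, whatever the value of $k$.

**Spiders.** Attach $k\ge2$ paths of two edges to one center. This tree has a path factor, diameter $4$ and $\Delta=k$. For $M=A$, the optimal depth is therefore $\Theta(n)$. The example also shows why the directions must be continuous. If the angles take only $c$ values and $k>c^2$, then two legs carry the same angles. Every representable map commutes with the exchange of these legs, so universality fails at all depths.

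## 6 Conclusion

One angle per edge makes a linear directed GNN universal on exactly the graphs with a path factor. The obstruction in Appendix A.1 applies to any two matrices supported on the edges, so freeing all their entries would not enlarge this class of graphs.

Our results concern exact representation at width up to $n^2$. They do not bound the size of the weights, and the obstruction is not claimed for nonlinear networks. The linear dependence on $\Delta$ is optimal for $A$. For $P$, we have shown only that the worst-case dependence lies between $\sqrt\Delta$ and $\Delta$.

## Appendix A: Obstructions and Path Factors

### A.1 Proof of Theorem 1(a)

Let $S$ attain $\delta$. For a vector $x$ supported on $S$, the equations $Mx=M^\top x=0$ impose at most $2|\mathcal N(S)|$ conditions. Hence $\dim\mathcal K\ge\delta$. Every nonempty word annihilates $\mathcal K$ and has its range in $\mathcal K^\perp$, so $\mathcal W_L\subseteq\mathcal A$. ∎

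### A.2 Proof of Proposition 3

The $(u,v)$ entry of a word vanishes if the word is shorter than the distance from $u$ to $v$. Also, there are fewer than $2^{L+1}$ words of length at most $L$. This gives the first two bounds.

Write the pendant paths as $o\,a_i\,b_i$. Let $\pi$ be restriction to the $2k$ nodes $a_i,b_i$, and let $B$ be the principal submatrix of $M$ on them. Then $\pi Mx=B\pi x+x_o\,\pi Me_o$, and likewise for $M^\top$. So $\pi\mathcal W_Le_o$ lies in the span of the words of length $j<L$ in $B,B^\top$ applied to $\pi Me_o$ and $\pi M^\top e_o$.

These two vectors are supported on the $a_i$. Put $p_i=M_{a_ib_i}$ and $q_i=M_{b_ia_i}$. A word of length $j$ multiplies the entry at $a_i$ by $p_i^rq_i^{j-r}$, where $r$ depends only on the word, and moves it to $b_i$ if $j$ is odd. Universality therefore gives
$$2k\le2\sum_{j<L}(j+1)=L(L+1).$$
For $M=A$ we have $p_i^2+q_i^2=1$, so the lengths $L-1$ and $L-2$ suffice to span. Then $2k\le4L-2$. ∎

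### A.3 A large subgraph with a path factor

**Lemma 4.** *There is a set $X$ of $n-\delta\ge3$ nodes whose complement spans no edge, such that $\mathcal G[X]$ has a path factor, a spanning tree of maximum degree at most $\Delta$, and diameter at most $2\operatorname{diam}\mathcal G$.*

**Proof.** Call a node set *assignable* if some map $f$ sends each of its nodes to a neighbor in $\mathcal G$ and takes each value at most twice. The assignable sets are the independent sets of a transversal matroid. Its rank is $n-\delta$ by the deficiency form of Hall's theorem. The rank is at least $3$ because $\mathcal G$ contains a three-node path.

Take a rooted spanning tree of maximum degree $\Delta$ and a breadth-first spanning tree. The nodes with a child in at least one of them form an assignable set: send each to such a child. Extend this set to a basis $X$, with assignment $f$. Only childless nodes are missing from $X$, so both trees restrict to spanning trees of $\mathcal G[X]$. This gives the degree and diameter bounds.

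Let $S$ attain $\delta$, and put $S_0=S\cap\mathcal N(S)$. Since $\mathcal N(S\setminus S_0)\subseteq\mathcal N(S)\setminus S_0$, maximality forces $S_0=\emptyset$. Thus $S$ spans no edge. Next,
$$|X\cap S|\le2|\mathcal N(S)|=|S|-\delta .$$
As $X$ misses only $\delta$ nodes, all of them lie in $S$, and $f$ maps $X\cap S$ exactly two-to-one onto $\mathcal N(S)$. This partitions $(X\cap S)\cup\mathcal N(S)$ into three-node paths.

The remaining set $X'=\mathcal V\setminus(S\cup\mathcal N(S))$ is mapped into itself by $f$. For $S'\subseteq X'$, the isolated nodes of $\mathcal G[X']-S'$ are mapped into $S'$, so there are at most $2|S'|$ of them. The Akiyama–Avis–Era theorem gives a path factor of $\mathcal G[X']$. ∎

In particular, $\delta=0$ gives a path factor of $\mathcal G$. Conversely, a path factor makes $\mathcal V$ assignable, so $\delta=0$. Corollary 2 thus follows from Theorem 1.

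## Appendix B: Addressing Nodes with Short Words

**Lemma 5.** *Let $H$ be a graph with $m$ nodes, a root $o$, and a spanning tree $T$ of maximum degree at most $q$. Let $T'$ be a breadth-first tree from $o$, chosen as in the proof, and put $U=T\cup T'$. There are a diagonal matrix $Z$ and a proper coloring of $U$, from a fixed finite set of colors and with $o$ alone in its color, such that the following holds.*

*If $Y$ is any complex matrix with $Y_{xy}\ne0$ exactly when $xy\in U$, then words of length $O(\operatorname{diam}H+\log m+q)$ in $Y$, $Z$ and the coordinate projectors onto the color classes span $\mathbb C^{m\times m}$.*

**Proof.** Assume $m\ge2$. The *cost* of a matrix is its least degree as a polynomial in these generators. A color will be a record with boundedly many fields, each of bounded range. We write $\Pi[\,\cdot\,]$ for the projector onto the nodes whose color satisfies a given condition. Children, siblings, depth and height refer to $T$, and $t(x)$ is the parent of $x$ in $T$. The *level* of a node is its distance from $o$ in $H$.

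*Step 1: separating the two trees.* Choose the $T'$-parent $t'(x)$ to be $t(x)$ whenever $t(x)$ has smaller level than $x$. Otherwise choose any neighbor of smaller level.

Consider the auxiliary graph joining $y$ to $t(t'(y))$ whenever the latter is defined and differs from $y$. Each of its subgraphs has at most as many edges as nodes, so it is 3-colorable. Let $\chi(x)$ record this 3-coloring, the depth of $x$ modulo 3, and its level modulo 3.

For $x\ne o$, the node $t(x)$ is the only $U$-neighbor of $x$ with value $\chi(t(x))$. The children of $x$ differ from it in depth. The node $t'(x)$, if distinct from $t(x)$, differs in level. The $T'$-children of $x$ other than $t(x)$ differ in the 3-coloring.

Record in the color of $x$ the values $\chi(x)$ and $\chi(t(x))$, and whether $xt(x)\in T'$. The coloring is proper on $U$. The matrix
$$R=\sum_c\Pi[\chi\circ t=c]\;Y\;\Pi[\chi=c]$$
retains exactly the entries $(x,t(x))$ of $Y$. The reversed products give a matrix $R'$ retaining exactly the entries $(t(x),x)$. With $\Pi=\Pi[xt(x)\notin T']$, the matrix $Y'=Y-\Pi R-R'\Pi$ has support exactly $T'$. All three matrices have cost $O(1)$.

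*Step 2: separating siblings.* For each $y\ne o$ we construct a diagonal matrix $D_y$ that is nonzero at $y$ and zero at its siblings.

At each node with children, call one child of maximum height *first*. Every other child starts a chain that continues through first children, and these chains are disjoint. Put $b=\lceil\log_2(q+1)\rceil$. Call a non-first child *tall* if its height is at least $b$, *terminal* if its height is $0$, and *short* otherwise. Record these four kinds in the colors.

For diagonal $D$, the matrix $\phi(D)=R'\,\Pi[\text{first}]\,DR$ is diagonal. Its entry at a node with children is a nonzero multiple of the entry of $D$ at the first child. Define $D_y$ as follows.

- If $y$ is first, take $D_y=\Pi[\text{first}]$.
- Number the tall children of each node by decreasing subtree size. Along the chain of the $j$th, record in the colors the binary digits of $j$ followed by an end mark. If $y$ has the string $\sigma_0\cdots\sigma_r$, take
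$$D_y=\Pi[\text{tall}]\,\Pi[\sigma_0]\,\phi\big(\Pi[\sigma_1]\,\phi(\cdots\phi(\Pi[\sigma_r]))\big).$$
The cost is $O(1+\log j)$.
- Give the short children of each node distinct pairs in $\{1,\dots,\lceil\sqrt q\rceil\}^2$. Store each pair as the entries of $Z$ at the child and at its first child. Take $D_y=\Pi[\text{short}]\,g(Z)\,\phi(g'(Z))$, with Lagrange polynomials $g,g'$ selecting the pair of $y$. The cost is $O(\sqrt q)$.
- Give the terminal children of each node distinct $Z$-entries in $\{1,\dots,q\}$. Take $D_y=\Pi[\text{terminal}]\,g(Z)$, with a Lagrange polynomial $g$. The cost is $O(q)$.

All other entries of $Z$ are zero. The subtree of the $j$th tall child contains at most a fraction $1/j$ of its parent's subtree. So along a downward path, the numbers $j$ have product at most $m$. Heights decrease along the path, so it contains at most $b$ short nodes and one terminal node. The matrices $D_y$ along a downward path of $k$ nodes therefore have total cost
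$$O(k+\log m+b\sqrt q+q)=O(k+\log m+q).$$

*Step 3: separating all nodes.* Put $k=\lceil2\log_2m\rceil$, and assign independent uniform bits $\beta(x)$ to the nodes. Suppose $x,x'$ have depth at least $k$ and $t^kx\ne t^kx'$, with $x$ at least as deep as $x'$. Examine the equations $\beta(t^jx)=\beta(t^jx')$ in the order $j=k-1,\dots,0$. In each one, $t^jx$ differs from $t^jx'$ and has not appeared before. So all the equations hold with probability $2^{-k}$. By a union bound, we can fix the bits so that no such pair satisfies all of them. Record the bits in the colors.

For $x$ of depth at least $k$, form the product, ordered from left to right,
$$\prod_{j=0}^{k-1}\Big(D_{t^jx}\;\Pi[\beta=\beta(t^jx)]\;R\Big).$$
Row $x'$ can be nonzero only in column $t^kx'$, and the bit tests force $t^kx'=t^kx$. If $x'\ne x$, then $t^jx'$ is a sibling of $t^jx$ for some $j<k$, and $D_{t^jx}$ annihilates that row. The product is thus a nonzero multiple of $E_{x,t^kx}$.

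The reversed product, with $R'$ in place of $R$, gives $E_{t^kx,x}$. If $x$ has depth $d<k$, use $d$ factors and the projector onto $o$ instead. In either case $E_{xx}$ has cost $O(\log m+q)$.

Finally, let $d\le2\operatorname{diam}H$ be the distance from $x$ to $y$ in $T'$. There is exactly one walk of length $d$ between them in $T'$. Hence $E_{xx}(Y')^dE_{yy}$ is a nonzero multiple of $E_{xy}$. ∎

## Appendix C: Extracting Weak Couplings

A pair $\mathbf B=(B,B')$ of complex square matrices is *irreducible* if it generates the full matrix algebra as a unital algebra. A *coupling* between pairs $\mathbf B_\alpha$ and $\mathbf B_\beta$ is a pair $\boldsymbol\xi=(\xi,\xi')$ of matrices of the corresponding rectangular size. It is *removable* if, for some matrix $\Gamma$,
$$\xi=B_\alpha\Gamma-\Gamma B_\beta,\qquad\xi'=B'_\alpha\Gamma-\Gamma B'_\beta. \tag{1}$$

Fix a finite set $\mathcal S$ of pairwise nonisomorphic irreducible pairs, and a finite set $\Xi$ of nonremovable couplings between them. Consider pairs of block matrices
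$$\mathbf M_\varepsilon=\bigoplus_x\mathbf B_{\alpha(x)}+\varepsilon\,(\boldsymbol\xi_{xy})_{x,y}+O(\varepsilon^2),\qquad \mathbf B_{\alpha(x)}\in\mathcal S. \tag{2}$$
We call the indices $x$ *sites* and write $e_{x,i}$ for the basis vectors at $x$. A matrix is *$L$-attainable* if it is a limit, as $\varepsilon\to0$, of complex linear combinations of words of length at most $L$ in $\mathbf M_\varepsilon$. The coefficients may depend on $\varepsilon$. The $L$-attainable matrices form a vector space, and lengths add under products.

**Lemma 6.** *There are an integer $k_0$ and linear functionals $\varphi_{\alpha\beta}$ on couplings, depending only on $\mathcal S$ and $\Xi$, such that the functionals are nonzero on the members of $\Xi$, and the matrices*
$$G^\alpha_{ij}=\sum_{\alpha(x)=\alpha}e_{x,i}e_{x,j}^\top,\qquad \widehat Y=\sum_{x,y}\varphi_{\alpha(x)\alpha(y)}(\boldsymbol\xi_{xy})\,e_{x,1}e_{y,1}^\top$$
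*are $k_0$-attainable for every family (2).*

**Proof.** By the density theorem, evaluation on $\mathcal S$ maps the free algebra on two letters onto the product of the full matrix algebras. Let $\mathcal I$ be the kernel, and choose preimages $g^\alpha_{ij}$ of the matrix units. Then $g^\alpha_{ij}(\mathbf M_\varepsilon)\to G^\alpha_{ij}$.

For $f\in\mathcal I$, let $\partial f(\boldsymbol\xi)$ be the upper right block of $f$ evaluated at
$$\begin{pmatrix}\mathbf B_\alpha&\boldsymbol\xi\\0&\mathbf B_\beta\end{pmatrix}.$$
It is linear in $\boldsymbol\xi$. Expanding words to first order shows that the $(x,y)$ block of $f(\mathbf M_\varepsilon)/\varepsilon$ tends to $\partial f(\boldsymbol\xi_{xy})$.

Suppose $\partial f(\boldsymbol\xi)=0$ for all $f\in\mathcal I$. Then the triangular pair is a module over the semisimple quotient by $\mathcal I$. Its first summand has an invariant complement $\{(-\Gamma v,v)\}$, which gives (1).

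So for each $\boldsymbol\xi\in\Xi$, some $f\in\mathcal I$ has a nonzero entry $\partial f(\boldsymbol\xi)_{ij}$. Replacing $f$ by $g^\alpha_{1i}fg^\beta_{j1}$ moves this entry to position $(1,1)$. A complex vector space is not a finite union of proper subspaces, so a single $f\in\mathcal I$ has $\partial f(\boldsymbol\xi)_{11}\ne0$ for all $\boldsymbol\xi\in\Xi$.

Put $\varphi_{\alpha\beta}(\boldsymbol\xi)=\partial f(\boldsymbol\xi)_{11}$ and $g=\sum_\alpha g^\alpha_{11}$. Then $(gfg)(\mathbf M_\varepsilon)/\varepsilon\to\widehat Y$. ∎

## Appendix D: Construction of the Edge Directions

### D.1 Complex angles

Let $\zeta=e^{\mathrm i\pi/4}$ and $z_{uv}=e^{\mathrm i(\theta_{uv}-\pi/4)}$. Then
$$z_{vu}=1/z_{uv},\qquad 2A_{uv}=\zeta z_{uv}+\bar\zeta z_{vu}.$$
We allow complex angles with $0<\operatorname{Re}\theta_{uv}<\pi/2$, that is, $|\arg z_{uv}|<\pi/4$. On this connected domain, the edge entries of $A$ have positive real part. So both $A$ and $P$ are holomorphic, using principal square roots. Giving $u\to v$ the *weight* $y$ means setting $z_{uv}=y$.

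Take $X$ from Lemma 4, and call the paths of its path factor *blocks*. Contracting them in $\mathcal G[X]$ gives a graph $H$ with $m\le n$ nodes, diameter at most $2\operatorname{diam}\mathcal G$, and a spanning tree of maximum degree at most $3\Delta$. Choose a root block $o$, and take $U$, $Z$ and the coloring from Lemma 5. For each edge of $U$, choose one edge of $\mathcal G$ between the two blocks and call it a *link*. Every edge other than the links and the path edges of the blocks receives weight $1$.

The sites will be the blocks and the nodes outside $X$. The latter carry the $1\times1$ zero pair and share a new color. There is one exception: if $M=P$ and the root block has two nodes, it splits into two sites $o$ and $o'$, and $o'$ receives another new color.

**Lemma 7.** *For each of $M=A$ and $M=P$, there are sets $\mathcal S$ and $\Xi$ as in Appendix C, independent of $\mathcal G$, with the following property. For any complex numbers $(s_Q)_{Q\ne o}$, there are complex angles $\Theta_\varepsilon$ and two linear combinations of $M,M^\top$ that have the form (2), where:*

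1. *Sites of different colors carry different members of $\mathcal S$.*
2. *For distinct nodes $Q,Q'$ of $H$, the coupling $\boldsymbol\xi_{QQ'}$ is a nonzero multiple of a member of $\Xi$ if $QQ'\in U$, and is zero otherwise. The same holds with $o'$ in place of $o$.*
3. *For $Q\ne o$, we have $\boldsymbol\xi_{QQ}=s_Q\dot{\mathbf B}_Q+\boldsymbol\xi^0_Q$, where $\dot{\mathbf B}_Q\in\Xi$ and $\boldsymbol\xi^0_Q$ do not depend on $s$.*

Both constructions use two consequences of (1). First, a removable self-coupling is tangent to a conjugation orbit, so the trace of every word has zero derivative along it. Second, all our pairs have the form $(B,B^\top)$, so transposing (1) shows that $\boldsymbol\xi_{xy}$ is removable exactly when $\boldsymbol\xi_{yx}$ is.

### D.2 Proof of Lemma 7 without normalization

Let $J$ have entries $z_{uv}$ on edges and zeros elsewhere. Then $J,J^\top$ and $A,A^\top$ have the same complex span. The *type* of a block is its color and size. Fix distinct numbers $\lambda>0$ for the types.

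Direct each block $Q$ as a path, and give its edges weight $(\lambda+\varepsilon s_Q)\varepsilon^{-2}$, where $s_o=0$. Give each link weight $\varepsilon^{-1}$, in a direction chosen below. Then $\varepsilon^2(J,J^\top)$ has the form (2), with pairs $(B,B^\top)$ in which $B$ is $\lambda$ times a nilpotent Jordan block.

These pairs are irreducible. Since $\operatorname{tr}BB^\top=(|Q|-1)\lambda^2$, different types are nonisomorphic, and $\dot{\mathbf B}_Q=\partial_\lambda(B,B^\top)$ is nonremovable.

Consider a link between $Q$ and $Q'$, and put $d=\max(|Q|,|Q'|)$. For each direction of the link, take the longest directed path through it within the two blocks. The numbers of edges of these two paths sum to $|Q|+|Q'|\ge2d-1$. Choose a direction $u\to v$ whose path has at least $d$ edges, say with $u\in Q$.

The coupling is then $(E_{uv},0)$. The matrix
$$\begin{pmatrix}B_Q&E_{uv}\\0&B_{Q'}\end{pmatrix}$$
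has nonzero $d$th power, whereas $(B_Q\oplus B_{Q'})^d=0$. Equation (1) would make these matrices similar, so the coupling is nonremovable. Only finitely many pairs and couplings occur over all graphs. ∎

### D.3 Proof of Lemma 7 with normalization

Normalization erases the direction of an isolated edge. To restore it, we let each link toward the root contribute to the degrees of the block below it.

**Weights.** For a level $h$ of $H$, put $w_h=\varepsilon^{2(h-m-1)}$. Then $w_h\ge\varepsilon^{-4}$ and $w_{h+1}=\varepsilon^2w_h$. A node $v$ in a block at level $h$ is *loaded* if it has $d_v\ge1$ links to level $h-1$. Every nonroot block has a loaded node, since $T'\subseteq U$.

Direct each nonroot block as a path $v_1\to v_2\,(\to v_3)$ so that some edge has a loaded tail. Call the first such edge *main*. Direct the root block arbitrarily and call its first edge main. The *type* of a block is its color, size and set of loaded positions. Each type has constants $\lambda,\eta>0$, fixed below. For a block $Q$ at level $h$, use these weights:

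| Edge | Weight |
|---|---|
| main edge of $Q$ | $w_h$ |
| other path edge of $Q$, if any | $\eta w_h$ |
| link from level $h-1$ to $v\in Q$ | $(\lambda+\varepsilon s_Q)\,w_h/d_v$ |
| link within level $h$, in either direction | $\varepsilon w_h$ |

**Expansion.** Let $a_vw_h$ be the weight of the block edge leaving $v$, with $a_v=0$ if there is none. Let $b_v$ be the corresponding number for the entering block edge, plus $\lambda$ if $v$ is loaded. Put $\rho_v=\zeta a_v+\bar\zeta b_v\ne0$.

The row and column sums of $2A$ at $v$ are $w_h(\rho_v+O(\varepsilon))$ and $w_h(\bar\rho_v+O(\varepsilon))$. The terms of order $\varepsilon$ come only from replacing $\lambda$ by $\lambda+\varepsilon s_Q$ and from links within the level. At nodes outside $X$, both sums are positive constants.

Hence the submatrix of $P$ on $Q$ tends to the matrix $B$ whose only nonzero entries are
$$B_{j,j+1}=p_j=\zeta\,a_{v_j}\,\rho_{v_j}^{-1/2}\,\bar\rho_{v_{j+1}}^{-1/2},\qquad B_{j+1,j}=\bar p_j .$$
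Its first-order term is $s_Q\,\partial_\lambda B$ plus a term independent of $s$.

A link $u\to v$ has $P_{uv}=\varepsilon\kappa+O(\varepsilon^2)$ and $P_{vu}=\varepsilon\bar\kappa+O(\varepsilon^2)$, where $\kappa$ is a positive multiple of $\zeta\rho_u^{-1/2}\bar\rho_v^{-1/2}$. Every remaining edge has an end in $X$, so its entries are $O(\varepsilon^2)$. Thus $(P,P^\top)$ has an expansion of the shape (2). Up to positive multiples, only finitely many link couplings occur over all graphs.

**Irreducibility.** For a nonroot block on two nodes,
$$p_1=\big[(1-\mathrm i\lambda)(1+\lambda')\big]^{-1/2}, \tag{3}$$
where $\lambda'=\lambda$ if $v_2$ is loaded and $\lambda'=0$ otherwise. So $BB^\top=\operatorname{diag}(p_1^2,\bar p_1^2)$ has distinct entries, and the pair is irreducible.

For any block on three nodes,
$$\arg(p_1p_2)=\tfrac\pi2-\tfrac12\arg\rho_{v_1}+\tfrac12\arg\rho_{v_3}\in[\pi/4,3\pi/4].$$
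Hence $B^2-(B^\top)^2$ is a nonzero multiple of $E_{13}-E_{31}$. Its square and the identity yield $E_{22}$. The vectors $Be_2$ and $B^\top e_2$ span $\langle e_1,e_3\rangle$, because their determinant is $2\mathrm i\operatorname{Im}(p_1p_2)\ne0$. Multiplying $E_{22}$ on both sides by $I,B,B^\top$ therefore spans all matrices.

A root block on two nodes has $p_1=1$. In the basis $(e_1\pm e_2)/\sqrt2$, it splits into the $1\times1$ pairs $(1,1)$ and $(-1,-1)$. These are the sites $o$ and $o'$.

**Choice of constants.** Put $\Sigma=\sum_j(\operatorname{Re}p_j)^2$ and $\Omega=\sum_j(\operatorname{Im}p_j)^2$. These are isomorphism invariants, since
$$\operatorname{tr}B^2=2(\Sigma+\Omega),\qquad\operatorname{tr}BB^\top=2(\Sigma-\Omega).$$
On a three-node block, the non-main entry has modulus at most $\sqrt\eta$. As $\eta\to0$, the main entry tends to a value of the form (3), or to $1$ at the root.

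So for each nonroot type, taking first $\lambda$ and then $\eta$ small places $(\Sigma,\Omega)$ in the quadrant $\Sigma<1$, $\Omega>0$, as close to $(1,0)$ as we wish. Fix the constants one type at a time, each with larger $\Sigma$ and smaller $\Omega$ than all earlier types. Treat the three-node root last, taking its $\eta$ small. The two sites of a split root are assigned $(\Sigma,\Omega)=(1,0)$. Then
$$(\Sigma_1-\Sigma_2)(\Omega_1-\Omega_2)<0 \tag{4}$$
for any nonroot type and any other type. In particular, the pairs are nonisomorphic, which proves property 1.

We have $|\rho_v|^2=a_v^2+b_v^2$, and this has positive $\lambda$-derivative at loaded nodes. Hence $\partial_\lambda\operatorname{tr}B^2<0$ for nonroot types. So $\dot{\mathbf B}_Q=\partial_\lambda(B,B^\top)$ is nonremovable, which proves property 3.

**Links are nonremovable.** A link joins sites of different types, with matrices $B_1,B_2$. By transposition, we may assume that $B_1$ belongs to a nonroot block. The coupling is $(\kappa E,\bar\kappa E)$, where $\kappa\ne0$ and $E$ has exactly one nonzero row. This also holds when the second site is one half of a split root.

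Suppose $\Gamma$ satisfies (1), and put $K_i=\bar\kappa B_i-\kappa B_i^\top$. Then $K_1\Gamma=\Gamma K_2$. Direct multiplication, in sizes one, two and three, gives
$$K_i^3=\mu_iK_i,\qquad\mu_i=4\big[(\operatorname{Re}\kappa)^2\,\Omega_i-(\operatorname{Im}\kappa)^2\,\Sigma_i\big].$$
By (4), $\mu_1\ne\mu_2$. From $K_1^3\Gamma=\Gamma K_2^3$ we conclude that $K_1\Gamma=\Gamma K_2=0$.

The kernel of $K_1$ is supported on one side of the bipartition of its path. On two nodes, this holds because $K_1$ is nonzero with zero diagonal. On three nodes, $K_1e_2\ne0$ by the independence shown above, which forces the middle coordinate of a kernel vector to vanish.

Thus the nonzero rows of $\Gamma B_2$ lie on one side, and those of $B_1\Gamma$ lie on the other. Their difference has only one nonzero row, so $B_1\Gamma=0$ or $\Gamma B_2=0$. Together with $K_1\Gamma=\Gamma K_2=0$, this gives
$$B_1\Gamma=B_1^\top\Gamma=0\qquad\text{or}\qquad\Gamma B_2=\Gamma B_2^\top=0 .$$
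A nonzero irreducible pair has no common kernel on either side. So $\Gamma=0$, contradicting $\kappa E\ne0$. This proves property 2. ∎

## Appendix E: Proof of Theorem 1(b)

Apply Lemma 6 to the family of Lemma 7. The constant $k_0$ is absolute, because $\mathcal S$ and $\Xi$ do not depend on the graph.

We first work on the span of the vectors $e_{Q,1}$, for $Q$ a node of $H$. By property 1, the color projectors are sums of matrices $G^\alpha_{11}$. By property 2, the compression of $\widehat Y$ to this span is $Y+Z'$, where $Y$ has support exactly $U$ and $Z'$ is diagonal. Since the coloring is proper, $Z'=\sum\Pi\widehat Y\Pi$, summed over the color projectors of $H$.

By property 3, we can choose $s$ so that $Z'$ agrees with $Z$ away from the root. A multiple of the root projector corrects the remaining entry. So all the generators in Lemma 5 are $O(1)$-attainable. That lemma shows that every $e_{Q,1}e_{Q',1}^\top$ is attainable at length $O(\operatorname{diam}\mathcal G+\log n+\Delta)$.

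If $o'$ is present, then $\widehat Y$ has nonzero entries in both directions between $o'$ and a $U$-neighbor of $o$. Such a neighbor exists because $|X|\ge3$. Multiplying by $\widehat Y$ and the projector onto $o'$ supplies the matrix units involving $o'$. Multiplying by the matrices $G^\alpha_{i1}$ and $G^\beta_{1j}$ then supplies all matrices supported on $X\times X$.

Together with the identity, we have
$$r=(n-\delta)^2+\mathbf 1_{\delta>0}$$
linearly independent $L_0$-attainable matrices, for some $L_0\le C(\operatorname{diam}\mathcal G+\log n+\Delta)$. Linear independence is an open condition. So for small $\varepsilon$, the words of length at most $L_0$ in $M,M^\top$ span at least $r$ dimensions at $\Theta_\varepsilon$.

Hence some $r\times r$ minor of the array of vectorized words is a nonzero holomorphic function on the domain of Appendix D.1. Its restriction to real angles is a nonzero real-analytic function, so it vanishes only on a set of measure zero. For every other real $\Theta$,
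$$r\le\dim\mathcal W_{L_0}\le\dim\mathcal A=(n-\dim\mathcal K)^2+\mathbf 1_{\mathcal K\ne0}.$$
Since $\dim\mathcal K\ge\delta$ and $n-\delta\ge3$, this forces $\dim\mathcal K=\delta$ and $\mathcal W_{L_0}=\mathcal A$. By part (a), equality persists for all $L\ge L_0$. ∎
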